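\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\aipw}{\mbox{\scriptsize\sc aipw}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\noi}{\medskip\noindent}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{Adaptive inference for ROC curves with missing biomarkers: exact efficiency bounds when the regression function may be rough}
\author{Claude}
\date{Autonomous unpublished manuscript}
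\maketitle

\begin{abstract}
We study how much precision a regression model with independent errors adds to the estimation of a point of the ROC curve, or of the area under it, when biomarkers are missing at random and only a lower bound $s$ on the H\"older smoothness of the regression functions is known. We assume $d$ covariates with a density bounded above and below on a cube, a root-$n$ estimable propensity bounded away from zero, errors with a Lipschitz density and exponential tails, and that $d/(2s)>1$ is not an integer. There is an explicit sequence of variances $\sigma_1^2\le\sigma_2^2\le\dots$ that starts at the semiparametric efficiency bound. We construct an estimator whose Wald interval is uniformly valid at smoothness $s$. Its asymptotic variance is at most the term of index $\lfloor d/(2s)\rfloor$, and at most the term of index $\lceil d/(4s)\rceil$ when the true smoothness exceeds $d/4$. For sufficiently smooth error densities, such as the normal, both values are optimal. The first is the local asymptotic minimax variance. No uniformly valid interval improves on the second, locally uniformly in the error law, however smooth the true regression functions are.
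\end{abstract}

\section{Introduction}

The accuracy of a continuous diagnostic marker is usually reported through its Receiver Operating Characteristic (ROC) curve. If $F_D$ and $F_H$ are the distribution functions of the marker among diseased and healthy subjects, the curve and the area under it are
$$\ROC(p)=1-F_D\{F_H^{-1}(1-p)\},\qquad \AUC=\int F_H\,dF_D .$$
Our target $\theta$ is either $\AUC$ or $\ROC(p)$ for a fixed $p\in(0,1)$.

Often the marker $Y$ is missing for some subjects, while covariates $X\in[0,1]^d$ are recorded for all of them. For $i=D,H$ we then observe $n_i$ independent copies of $(X_i,\delta_i,\delta_iY_i)$, where $\delta_i=1$ marks a complete case. The two samples are independent and $n=n_D+n_H$. We assume that markers are missing at random and follow a regression model:
\begin{gather}
\Pr(\delta_i=1\mid X_i,Y_i)=\pi_i(X_i),\label{mar}\\
Y_i=\mu_i(X_i)+\epsilon_i,\qquad \epsilon_i\mbox{ independent of }X_i .\label{reg}
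\end{gather}
Bianco \textsl{et al.} (2022) introduced two kinds of ROC estimators in this setting. The first weights the complete cases by the inverse of the propensity $\pi_i$. The second uses \eqref{reg} to estimate $F_i$ by convolving the distributions of the fitted values and the residuals, and allows a nonparametric fit. They proved consistency. In their simulations with missing data and linear regressions, the convolution was usually the more accurate. This raises two questions. How large is the gain that \eqref{reg} can deliver? And how much of it can be claimed in a confidence interval by someone who does not know how smooth $\mu_i$ is?

Without \eqref{reg}, the benchmark is the augmented inverse probability weighted (\textsc{aipw}) estimator of Robins \textsl{et al.} (1994); see Long \textsl{et al.} (2011) for the AUC. With \eqref{reg} and a parametric regression, M\"uller (2009) obtained efficient estimators of linear functionals, and Sued and Yohai (2013) treated robust location functionals. Schick and Wefelmeyer (2013) obtained root-$n$ limits for convolution estimators with complete data and a smooth nonparametric regression. It is also known that efficiency bounds may be unattainable when nuisance functions are too irregular (Ritov and Bickel, 1990; Robins and Ritov, 1997; Robins \textsl{et al.}, 2008). For this reason Young and Shah (2024) optimize the variance over a restricted class of robust estimators in partially linear and related models.

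In this paper we answer both questions with exact constants and without restricting the class of procedures. We define variances $\sigma_1^2\le\sigma_2^2\le\dots\le\sigma^2_{\aipw}$, where $\sigma_1^2$ is the classical bound under \eqref{reg}. Suppose that the $\mu_i$ are known to be $s$-H\"older, where $0<s<d/2$ and $d/(2s)$ is not an integer, and put
\begin{equation}\label{orders}
k=\lfloor d/(2s)\rfloor,\qquad \kappa=\lceil d/(4s)\rceil .
\end{equation}
Under the conditions of Section 3, which for the lower bounds include smooth error densities, the local minimax variance is $\sigma_k^2$. The main result concerns adaptation. When the true regression functions are smooth, an interval that is valid at smoothness $s$ can shrink to the length given by $\sigma_\kappa^2$ and, locally uniformly in the error law, no further. One procedure attains both values. The first cases are
\begin{center}
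\begin{tabular}{c|ccccc}
$s/d$ & $(\frac14,\frac12)$ & $(\frac16,\frac14)$ & $(\frac18,\frac16)$ & $(\frac1{10},\frac18)$ & $(\frac1{12},\frac1{10})$\\[2pt]\hline
$k$ & 1&2&3&4&5\\
$\kappa$ &1&2&2&3&3
\end{tabular}
\end{center}
Thus the data can recover about half of the steps lost to possible roughness. By contrast, for linear functionals in Gaussian regression over convex symmetric classes, valid intervals can gain little at smooth functions (Armstrong and Koles\'ar, 2018).

The two indices have a simple origin. Model \eqref{reg} says that the conditional cumulants of $Y$ of every order $m\ge2$ are constant in $X$, and each such restriction can reduce the variance. The variation of $\mu_i$ between neighbouring design points has size $n^{-s/d}$ and acts as extra noise. It can spoil the $m$th restriction at the root-$n$ scale when $m\le k$. To do so, however, it must be large enough, and close pairs of observations can reveal that it is when $m>\kappa$.

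Several tools come from earlier work. Higher order orthogonal moments appear in Mackey \textsl{et al.} (2018). Jin \textsl{et al.} (2025) showed that the $m$th cumulant of residuals has a bias of order $m$ in the regression error. Products of independent undersmoothed fits follow Newey and Robins (2018). Our test uses quadratic statistics familiar from Ingster and Suslina (2003) and Robins and van der Vaart (2006); see Aronow and Lopatto (2026) for adaptive confidence sets without smoothness of the design. Hiding a rough mean in the noise is the device of Wang \textsl{et al.} (2008) and Shen \textsl{et al.} (2020), who used it to bound rates of variance estimation.

Section 2 defines the estimators, Section 3 states the results and Section 4 evaluates the bounds in examples. All proofs are in the Appendix.

\section{The estimators}

Each population is treated separately, and we drop the index $i$ when possible. The procedure uses $s$, the constant $M$ of Section 3 and an integer $N>k$. Quantities left undefined by an empty set or a singular matrix are set to zero.

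\subsection{The augmented convolution estimator}

For $h\in\{1,1/2,1/4,\dots\}$, let $\cV_h$ be the space of functions that are polynomials of degree at most $\lfloor d/2\rfloor$ on each dyadic cube of side $h$. Let $h_0$ be the smallest such $h$ with $nh^d\ge\log^4n$, and put $\nu=nh_0^d$. The \textsl{fit} based on a subsample is the least squares fit in $\cV_{h_0}$ to its complete cases. It is replaced by zero on any cube where it is not unique or where its supremum norm exceeds $2M$.

Set aside four pilot blocks of $n'=\lfloor n/\log n\rfloor$ observations. Split the others into equal folds $v=0,\dots,N$, numbered modulo $N+1$, discarding at most $N$ observations. Write $\Pn_v$ for the average over fold $v$, $\Pn$ for the average over all folds, and $\wh\mu_v$ for the fit based on fold $v$.

For an observation in fold $v$, let $\wh\mu=\wh\mu_{v+1}$ and let $\wh\pi$ be a propensity estimate from fold $v+1$. Let $\wh F_\epsilon$ be the empirical distribution function of $Y-\wh\mu(X)$ over the complete cases of fold $v+2$. With $\wh m_y(x)=\wh F_\epsilon\{y-\wh\mu(x)\}$, define
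$$\wh\Gamma_y=\wh m_y(X)+\frac{\delta}{\wh\pi(X)}\{\ind(Y\le y)-\wh m_y(X)\},\qquad \wh F_{\aipw}(y)=\Pn\wh\Gamma_y .$$
The average of the first term of $\wh\Gamma_y$ is a convolution estimator.

\subsection{Correction by cumulants}

For $0\le j\le N$, let $\sym_j(u_1,\dots,u_N)$ be the average of all products of $j$ distinct arguments, with $\sym_0=1$. For a monomial $a(x)$ and a fold $v$, put
$$\wh R_{a,j}=\Pn_v\Big[\delta\,a(X)\,\sym_j\big\{(Y-\wh\mu_{u}(X))_{u\ne v}\big\}\Big],\qquad
\Psi_m(R,R')=\frac{d^m}{dt^m}\bigg|_{t=0}\frac{\sum_{j\le N}R_jt^j/j!}{\sum_{j\le N}R'_jt^j/j!}.$$
Let $T_{a,m}$ be the average over $v$ of $\Psi_m(\wh R_a,\wh R_1)$, where the subscript 1 is the constant monomial. It estimates the joint cumulant, among complete cases, of $a(X)$ and $m$ copies of the error. This cumulant is zero under \eqref{reg}. For an order $q\in\{\kappa,k\}$, collect in a vector $T$ the $T_{a,m}$ with $q<m\le N$ and $a$ nonconstant of degree at most $N$.

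The Appell polynomials of $\epsilon$ are defined by $e^{tu}/\E e^{t\epsilon}=\sum_mA_m(u)t^m/m!$. Let $z$ be the vector with entries $\{a(X)-\bar a\}A_m(\epsilon)$, indexed like $T$, where $\bar a=\E\{a(X)\mid\delta=1\}$. Let $\wh z$ be its empirical version: $\epsilon$ is replaced by $Y-\wh\mu(X)$, and $\bar a$ and the moments in $A_m$ are replaced by complete case averages. Define
$$\wh\gamma(y)=\Big\{\frac{\Pn(\delta\wh z\wh z^{\top})}{\Pn\delta}\Big\}^{-1}\Pn\Big\{\frac{\delta\,\wh z\,\ind(Y\le y)}{\wh\pi(X)}\Big\},\qquad
\wh F(y)=\wh F_{\aipw}(y)-\wh\gamma(y)^{\top}T .$$
The estimator $\wh\theta_q$ is $\int\wh F_H\,d\wh F_D$ for the AUC. For $\ROC(p)$ it is $1-\wh F_D(\wh y_p)$, where $\wh y_p=\inf\{y:\wh F_H(y)\ge1-p\}$.

To estimate its variance, let $y_p=F_H^{-1}(1-p)$ and $\rho=F_D'(y_p)/F_H'(y_p)$. For $\ROC(p)$, let $\Lambda_D$ and $\Lambda_H$ be point masses at $y_p$ with weights $-1$ and $\rho$. For the AUC, let $\Lambda_D=-F_H$ and $\Lambda_H=F_D$. Let $\wh\Lambda_i$ be the plug-in versions, with $\wh\rho$ the ratio of the increments of $\wh F_D$ and $\wh F_H$ over $(\wh y_p,\wh y_p+n^{-1/4}]$. Then
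$$\wh\phi_y=\wh\Gamma_y-\wh F_{\aipw}(y)-\frac{\delta\,\wh\gamma(y)^{\top}\wh z}{\Pn\delta},\qquad
\wh\sigma_q^2=\sum_{i=D,H}\frac n{n_i}\,\Pn\Big\{\int\wh\phi_{i,y}\,d\wh\Lambda_i(y)\Big\}^2 .$$

\subsection{Choice of the order}

Note that $\kappa\le k$. If they are equal, set $\wh q=k$. Otherwise, let $\wt\mu_1$ and $\wt\mu_2$ be the fits from pilot blocks 1 and 2. Let $K_h$ be the kernel of the orthogonal projection $\Pi_h$ of $L^2([0,1]^d)$ onto $\cV_h$. Define
$$U_h=\frac1{n'^2}\sum_{l\in\text{block }3}\ \sum_{l'\in\text{block }4}\delta_l\delta_{l'}\{Y_l-\wt\mu_1(X_l)\}\{Y_{l'}-\wt\mu_2(X_{l'})\}K_h(X_l,X_{l'}),$$
$$t_h=\frac{\log^7n}{nh^{d/2}},\qquad u_n=\frac{h_0^{-(\kappa-1)s}}{\sqrt n\,\log n}.$$
Set $\wh q=\kappa$ if, in both populations, $U_h\le2t_h+u_n$ for every dyadic $h\in[n^{-2/d},h_0]$. Otherwise set $\wh q=k$. The final estimators are $\wh\theta=\wh\theta_{\wh q}$ and $\wh\sigma=\wh\sigma_{\wh q}$.

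\section{Optimality results}

Throughout, $0<s<d/2$, the number $d/(2s)$ is not an integer, and $n_i/n\to\tau_i\in(0,1)$. Fix $M>1$. The norms $\|\cdot\|_m$ are taken with respect to Lebesgue measure, and $\|\cdot\|_{C^s}$ is the H\"older norm based on derivatives of order less than $s$. The model $\cP_s$ consists of the pairs of laws that satisfy \eqref{mar}, \eqref{reg} and, for $i=D,H$, the following conditions.

\begin{enumerate}[label=\textbf{C\arabic*}]
\item $X_i$ has a density $g_i$ with $1/M\le g_i\le M$ on $[0,1]^d$, and $\pi_i\ge1/M$.
\item $\pi_i$ belongs to a given family. Its estimator from $m$ observations takes values in $[1/M,1]$ and satisfies $\|\wh\pi_i-\pi_i\|_2=O_P(m^{-1/2})$, uniformly over the family and over $g_i$.
\item $\|\mu_i\|_{C^s}\le M$.
\item $\E\epsilon_i=0$, $\E e^{|\epsilon_i|/M}\le M$, and $\epsilon_i$ has an $M$-Lipschitz density $f_i$.
\item The variance $\sigma_0^2$ defined below is at least $1/M$. If $\theta=\ROC(p)$, then $F_H'(y_p)\ge1/M$.
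\end{enumerate}
Condition C2 covers known propensities and regular parametric models. No smoothness of $g_i$ is required.

We now define the variances. In one population, for a bounded function $b$, put $m_b(x)=\E b\{\mu(x)+\epsilon\}$, $\bar b(e)=\E b\{\mu(X)+e\}$ and $\bar\pi=\E\pi(X)$. The \textsc{aipw} influence function for $\E b(Y)$ is
$$\phi_b=m_b(X)-\E b(Y)+\frac{\delta}{\pi(X)}\{b(Y)-m_b(X)\}.$$
Let $\cS_q$ be the space of all $\zeta\in L^2(f)$ such that $\zeta f$ is a linear combination of the distributional derivatives $f,f',\dots,f^{(q)}$. Take an orthonormal basis $1,\zeta_1,\dots,\zeta_{q'}$ of $\cS_q$, where $q'\le q$, and put $c_m(x)=\E[b\{\mu(x)+\epsilon\}\zeta_m(\epsilon)]$. Define
\begin{equation}\label{eif}
\begin{split}
\phi_{b,q}={}&m_b(X)-\E b(Y)+\frac\delta{\pi(X)}\sum_{m=1}^{q'}c_m(X)\zeta_m(\epsilon)\\
&+\frac\delta{\bar\pi}\Big\{\bar b(\epsilon)-\E b(Y)-\sum_{m=1}^{q'}\E c_m(X)\,\zeta_m(\epsilon)\Big\}.
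\end{split}
\end{equation}
With $b_i(u)=\int\ind(u\le y)\,d\Lambda_i(y)$, and with each term computed in its own population, set
$$\sigma_q^2=\sum_{i=D,H}\tau_i^{-1}\E\phi_{b_i,q}^2,\qquad\sigma_{\aipw}^2=\sum_{i=D,H}\tau_i^{-1}\E\phi_{b_i}^2 .$$

\noi\textbf{Proposition 3.1.} \textsl{Assume \eqref{mar}, \eqref{reg}, C1 and C4, and let $q\ge0$.}
\begin{itemize}
\item[a)] \textsl{The variance of $\phi_{b,q}$ is}
\begin{equation}\label{var}
\Var m_b(X)+\frac{\Var\bar b(\epsilon)}{\bar\pi}+\sum_{m=1}^{q'}\Big[\E\frac{c_m^2(X)}{\pi(X)}-\frac{\{\E c_m(X)\}^2}{\bar\pi}\Big].
\end{equation}
\textsl{Each bracket is nonnegative, and it vanishes exactly when $c_m$ is a multiple of $\pi$.}
\item[b)] \textsl{$\phi_b-\phi_{b,q}$ is the $L^2$ projection of $\phi_b$ onto the closed span of the variables $\delta\{a(X)-\bar a\}A_m(\epsilon)$, where $a$ is a monomial and $m>q$.}
\end{itemize}

Hence $\sigma_0\le\sigma_1\le\dots\le\sigma_{\aipw}$. The first two terms of \eqref{var} form the asymptotic variance of the convolution estimator with $\mu$ known.

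Call the errors \textsl{regular of order $q$} if, in both populations, $(-1)^mf^{(m)}=\psi_mf$ with $\psi_m\in L^2(f)$ for $1\le m\le q$. Then $\cS_q$ is spanned by $1,\psi_1,\dots,\psi_q$. Normal and logistic errors are regular of every order. For errors regular of order 1, parametric perturbations of $g$, $f$ and $\mu$ have scores $a_0(X)+\delta\{\beta(\epsilon)+a_1(X)\psi_1(\epsilon)\}$. The function $\phi_{b,1}$ has this form, and $\phi_b-\phi_{b,1}$ is orthogonal to all such scores. So $\sigma_1^2$ is the classical efficiency bound.

Let $\cU_\eta(P_0)$ be the set of $P\in\cP_s$ such that, in both populations,
$$\|\mu-\mu_0\|_{C^s}+\|\pi-\pi_0\|_\infty+\|g-g_0\|_1+\|f-f_0\|_1\le\eta .$$
We write $P_n\to P_0$ when these distances tend to zero. Let $Z$ be standard normal and let $z_\alpha$ be its upper $\alpha/2$ quantile, for $0<\alpha<1$.

\noi\textbf{Theorem 3.1.} \textsl{Let $k$ and $\kappa$ be given by \eqref{orders}. There is a deterministic sequence $N=N_n\to\infty$ for which the following statements hold.}
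\begin{itemize}
\item[a)] \textsl{$\sqrt n\{\wh\theta-\theta(P)\}/\wh\sigma$ converges in distribution to $Z$, uniformly over $P\in\cP_s$. In particular, the coverage of $\wh\theta\pm z_\alpha\wh\sigma/\sqrt n$ tends to $1-\alpha$ uniformly.}
\item[b)] \textsl{If $P_n\to P_0$ in $\cP_s$, then $\wh\sigma\le\sigma_k(P_0)+o_{P_n}(1)$.}
\item[c)] \textsl{Suppose also that the regression functions of $P_n$ are bounded in $C^{s'}$ for some $s'>d/4-(\kappa-1)s/2$. Then $\wh\sigma\le\sigma_\kappa(P_0)+o_{P_n}(1)$.}
\end{itemize}

The procedure does not use $s'$. The next result shows that b) and c) are sharp. Call $P_0\in\cP_s$ \textsl{interior} if it satisfies C1 and C3 to C5 with a constant smaller than $M$.

\noi\textbf{Theorem 3.2.} \textsl{Let $P_0$ be interior and let $\eta>0$. The following statements hold even if the propensities are known.}
\begin{itemize}
\item[a)] \textsl{Let the errors of $P_0$ be regular of order $q$, where $1\le q\le k$. Let $L\ge0$ be bounded, Lipschitz, even and nondecreasing on $[0,\infty)$. Every sequence of estimators $\wt\theta_n$ satisfies}
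$$\liminf_{n\to\infty}\ \sup_{P\in\cU_\eta(P_0)}\E_PL\big[\sqrt n\{\wt\theta_n-\theta(P)\}\big]\ge\E L\{\sigma_q(P_0)Z\}.$$
\item[b)] \textsl{Let the errors of $P_0$ be regular of order $\max(\kappa,2)$. There is a sequence $r_n\to0$ with the following property. Let $P_n^*$ be obtained from $P_0$ by adding independent $N(0,r_n^2)$ variables to the errors. Suppose that intervals $I_n$ and a constant $\varsigma$ satisfy}
$$\liminf_{n\to\infty}\inf_{P\in\cU_\eta(P_0)}P\{\theta(P)\in I_n\}\ge1-\alpha,\qquad P_n^*\big\{\mathrm{length}(I_n)\le2z_\alpha\varsigma/\sqrt n\big\}\to1 .$$
\textsl{Then $\varsigma\ge\sigma_\kappa(P_0)$.}
\end{itemize}

By parts a) and b) of Theorem 3.1, the limiting maximal risk of $\wh\theta$ over $\cU_\eta(P_0)$, as $n\to\infty$ and then $\eta\to0$, is at most $\E L\{\sigma_k(P_0)Z\}$. So $\sigma_k^2$ is the exact local minimax variance when the errors are regular of order $k$.

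The laws $P_n^*$ converge to $P_0$ and have the same regression functions as $P_0$. These functions may be linear, or even constant. When they are smooth, Theorem 3.1c) applies to $P_n^*$, so $\sigma_\kappa$ is the exact limit of adaptation. For normal errors, $P_n^*$ differs from $P_0$ only by a vanishing change in the error variances.

The theorems leave open the integer values of $d/(2s)$, and the best adaptive length when the true smoothness lies between $s$ and $d/4-(\kappa-1)s/2$. They are asymptotic, and they give no practical rule for choosing $N$.

\section{Examples}

\subsection{Normal errors}

Let $\epsilon\sim N(0,\sigma_\epsilon^2)$. Then $\cS_q$ consists of the polynomials of degree at most $q$. Polynomials are dense in $L^2(f)$, so $\sigma_q\uparrow\sigma_{\aipw}$. Both optimal variances therefore tend to that of the \textsc{aipw} estimator as $s\to0$.

Let $\varphi$ be the standard normal density and $\mathit{He}_m$ the monic Hermite polynomials. For $b=\ind(\cdot\le y)$,
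$$c_m(x)=-\varphi(\xi_x)\mathit{He}_{m-1}(\xi_x)/\sqrt{m!},\qquad \xi_x=\{y-\mu(x)\}/\sigma_\epsilon .$$
If $\mu$ is not constant, these functions are pairwise linearly independent, so at most one is a multiple of $\pi$. Hence, for $\theta=\ROC(p)$ and nonconstant $\mu_D$, we have $\sigma_{q-1}<\sigma_q$ for every $q$ with at most one exception. There is no exception when $\pi_D$ is constant. The steps are thus present even with complete data.

For a numerical illustration, let both populations have the same law, with constant $\mu$, and let $\xi$ be the upper $p$ quantile of $Z$. For $\theta=\ROC(p)$, formula \eqref{var} gives
$$\tau_D\tau_H\,\sigma_q^2=\frac{p(1-p)}{\bar\pi}+\Big\{\E\frac1{\pi(X)}-\frac1{\bar\pi}\Big\}\varphi^2(\xi)\sum_{m=1}^q\frac{\mathit{He}_{m-1}^2(\xi)}{m!}.$$
If $p=0.05$ and $\bar\pi\,\E\{1/\pi(X)\}=2$, the ratios of $\sigma_1^2,\sigma_2^2,\sigma_3^2,\sigma^2_{\aipw}$ to $\sigma_0^2$ are about $1.22$, $1.53$, $1.64$ and $2$. For $d/8<s<d/6$, the classical bound is then $1.22$, the adaptive limit is $1.53$ and the minimax value is $1.64$.

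\subsection{Laplace errors}

The Fourier transform of a Laplace density decays like $t^{-2}$. No combination of its derivatives of order two or more is square integrable, so $\cS_q=\cS_1$ for every $q\ge1$. By Theorem 3.1 and Theorem 3.2a) with $q=1$, the classical bound is then the local minimax variance, however small $s$ is.

\appendix
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

By \eqref{mar} and \eqref{reg}, $\epsilon$ is independent of $(X,\delta)$. We put $w=\pi g$, so that $M^{-2}\le w\le M$.

\noi\textsc{Proof of Proposition 3.1.} a) The centred function of $X$ in \eqref{eif} and the two terms containing $\delta$ are mutually orthogonal. Adding their variances gives \eqref{var}. The claim about the brackets is the Cauchy--Schwarz inequality.

b) For $\zeta\in L^2(f)$, the function $t\mapsto\E\{\zeta(\epsilon)e^{t\epsilon}\}$ is analytic in the strip $|\mathrm{Re}\,t|<1/(2M)$. Near zero,
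$$\E\{\zeta(\epsilon)e^{t\epsilon}\}/\E e^{t\epsilon}=\sum_m\E\{\zeta(\epsilon)A_m(\epsilon)\}t^m/m! .$$
So $\zeta$ is orthogonal to all $A_m$ with $m>q$ if and only if $\E\{\zeta(\epsilon)e^{t\epsilon}\}=Q(t)\E e^{t\epsilon}$ throughout the strip, for a polynomial $Q$ of degree at most $q$. By uniqueness of Fourier transforms, this means $\zeta\in\cS_q$. The closed span of these $A_m$ is therefore $\cS_q^\perp$.

The span in b) thus consists of the variables $\delta c(X,\epsilon)$ with $c\in L_0^2(w/\bar\pi)\otimes\cS_q^\perp$, where $L^2_0$ denotes functions with mean zero. Functions of $(X,\delta)$ are orthogonal to it, so it suffices to project $\delta b(Y)/\pi(X)$. Centring in $x$ under the density $w/\bar\pi$ gives $b\{\mu(x)+e\}/\pi(x)-\bar b(e)/\bar\pi$. Remove the $\cS_q$ component in $e$, multiply by $\delta$ and subtract from $\phi_b$. The result is \eqref{eif}. \fin

\medskip
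The proof of Theorem 3.1 uses five lemmas. In them, $N$ is fixed and the law is an arbitrary sequence $P=P_n\in\cP_s$, which makes their conclusions uniform. The constants $c$ and $C$ do not depend on $n$ or $P_n$. The operator $P$ integrates over a new observation, holding estimated functions fixed.

\noi\textbf{Lemma A.1.} \textsl{Let $\wt F_D,\wt F_H$ be random right continuous functions of total variation $O_P(1)$, let $\wt\theta$ be the plug-in value of $\theta$, and put $W_i=\sqrt n(\wt F_i-F_i)$. Suppose that $\|W_i\|_\infty=O_P(1)$ and that, whenever $\eta_n\to0$,
$$\sup_{|y-y'|\le\eta_n}|W_i(y)-W_i(y')|+\sup_{|y|\ge1/\eta_n}|W_i(y)|=o_P(1).$$
Then $\sqrt n(\wt\theta-\theta)=\sum_i\int W_i\,d\Lambda_i+o_P(1)$.}

\noi\textsc{Proof.} Consider $\ROC(p)$. The densities $F_i'$ are $M$-Lipschitz, so C5 shows that the quantile $\wt y_p$ of $\wt F_H$ is $y_p+O_P(n^{-1/2})$. The jumps of $\wt F_H$ are $o_P(n^{-1/2})$, so $\wt F_H(\wt y_p)=1-p+o_P(n^{-1/2})$. Hence $\sqrt n(\wt y_p-y_p)=-W_H(y_p)/F_H'(y_p)+o_P(1)$. Expanding $\wt F_D(\wt y_p)$ gives the claim.

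For the AUC,
$$\sqrt n(\wt\theta-\theta)=\int W_H\,dF_D+\int F_H\,dW_D+\int W_H\,d(\wt F_D-F_D).$$
The second term equals $-\int W_D\,dF_H+o_P(1)$. In the third, replace $W_H$ by a step function with mesh $n^{-1/8}$ that vanishes outside $[-n^{1/8},n^{1/8}]$. This costs $o_P(1)$, by the bound on the total variation. The resulting integral is $O_P(n^{1/4}n^{-1/2})$. \fin

\medskip
Let $\Pi_h^w$ be the projection onto $\cV_h$ in $L^2(w)$. It acts cube by cube. By equivalence of norms on polynomials, it is bounded in the supremum norm, uniformly in $h$. Taylor approximation then gives
\begin{equation}\label{approx}
\|\mu-\Pi_h^w\mu\|_\infty\le C\|\mu\|_{C^{s'}}h^{s'},\qquad 0<s'\le d/2 .
\end{equation}
Write $\Delta=\mu-\Pi_{h_0}^w\mu$. By the \textsl{design} we mean the values of $(X,\delta)$.

\noi\textbf{Lemma A.2.} \textsl{Let $\wt\mu$ be the fit from $n_1$ observations, where $n'\le n_1\le n$. Put $\nu_1=n_1h_0^d$ and $D=\mu-\wt\mu$. Given the design, the restrictions of $D$ to different cubes are independent. Outside a design event of probability $O(n^{-2})$, every cube contains at most $C\nu_1$ observations and, for all $x$,
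$$|\E\{D(x)\mid\mathrm{design}\}|\le|\Delta(x)|+\frac C{\nu_1}\sum_l|\Delta(X_l)|+\frac C{n^2},\qquad\E\{D^2(x)\mid\mathrm{design}\}\le\frac C{\nu_1}.$$
The sum is over the observations in the cube containing $x$.}

\noi\textsc{Proof.} Independence is immediate. Use monomials in coordinates rescaled to the cube. By C1, the expected Gram matrix of the complete cases has eigenvalues of order $\nu_1$, and $\nu_1\ge c\log^3n$. By Bernstein's inequality and a union bound, with probability $1-O(n^{-2})$ all counts are at most $C\nu_1$ and all smallest eigenvalues are at least $c\nu_1$.

On this event the untruncated fit is $\sum_l\omega_l(x)Y_l$. The weights satisfy $|\omega_l|\le C/\nu_1$ and reproduce polynomials, so its error is
$$\Delta(x)-\sum_l\omega_l(x)\Delta(X_l)-\sum_l\omega_l(x)\epsilon_l .$$
Since $\|\Delta\|_\infty^2\le Ch_0^{2s}=o(1/\nu_1)$, both bounds hold for the untruncated fit. By C4 and Bernstein's inequality for the coefficients of the last polynomial, truncation has conditional probability at most $Ce^{-c\nu_1}$. By the Cauchy--Schwarz inequality, it changes the first two moments by $O(n^{-2})$. \fin

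\noi\textbf{Lemma A.3.} \textsl{Let $q\ge1$ and suppose that}
\begin{equation}\label{small}
\sqrt n\,\|\Delta\|_{q+1}^{q+1}\to0 .
\end{equation}
\textsl{Then $T_{a,m}=\Pn[\delta\{a(X)-\bar a\}A_m(\epsilon)]/\bar\pi+o_P(n^{-1/2})$ for $q<m\le N$.}

\noi\textsc{Proof.} Fix a fold $v$ and let $\mathbf D=(\mu-\wh\mu_u)_{u\ne v}$. Let $R^*_{a,j}$ be the mean of $\wh R_{a,j}$ given the other folds, and put $B_{a,j}=\int a\,w\,\sym_j(\mathbf D)\,dx$. We have
$$\sym_j(\epsilon+\mathbf D)=\sum_{l=0}^j\binom jl\epsilon^{j-l}\sym_l(\mathbf D).$$
As $\epsilon$ is independent of $(X,\delta)$, it follows that $\sum_jR^*_{a,j}t^j/j!=\E e^{t\epsilon}\sum_jB_{a,j}t^j/j!$ up to terms of degree above $N$. The factor $\E e^{t\epsilon}$ cancels in the ratio, so
\begin{equation}\label{cancel}
\Psi_m(R_a^*,R_1^*)=\Psi_m(B_a,B_1).
\end{equation}

We show that this is $o_P(n^{-1/2})$. Work on the design event of Lemma A.2, and let $j\ge1$. Given the design, the components of $\mathbf D$ are independent. So the conditional mean of $B_{a,j}$ is bounded by $C\sum_u\int|\E(D_u\mid\mathrm{design})|^j$. By Lemma A.2 and Jensen's inequality, this is $O_P(\|\Delta\|_j^j+n^{-2})$.

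Moreover, $B_{a,j}$ is a sum of $h_0^{-d}$ conditionally independent integrals over cubes. Each has conditional second moment at most $Ch_0^{2d}\nu^{-j}$. Since $h_0^d=\nu/n$,
$$B_{a,j}=O_P\big(\|\Delta\|_j^j+n^{-1/2}\nu^{(1-j)/2}\big),\qquad j\ge1 .$$
Also $B_{a,0}=\bar\pi\bar a$ and $B_{1,0}=\bar\pi$. Thus \eqref{cancel} is a finite sum, with bounded coefficients, of products of factors $B_{a,j}$ or $B_{1,j}$ whose indices $j\ge1$ add up to $m$. A product with one factor is $O_P\{\|\Delta\|_m^m+(n\nu)^{-1/2}\}$, because $m\ge2$. A product with several factors is $O_P(\|\Delta\|_m^m)+o_P(n^{-1/2})$, because $\|\Delta\|_j\le\|\Delta\|_m\to0$. Finally, $\|\Delta\|_m^m\le C\|\Delta\|_{q+1}^{q+1}=o(n^{-1/2})$.

The components of $\mathbf D$ are bounded and tend to zero in $L^2$. By Chebyshev's inequality, applied given the other folds,
$$\wh R_{a,j}-R^*_{a,j}=(\Pn_v-P)\{\delta a(X)\epsilon^j\}+o_P(n^{-1/2}),\qquad R^*_{a,j}=\bar\pi\bar a\,\E\epsilon^j+o_P(1).$$
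The differential of a ratio $G/G_1$ at $(\bar\pi\bar a\,\E e^{t\epsilon},\bar\pi\,\E e^{t\epsilon})$ is $(\dot G-\bar a\dot G_1)/(\bar\pi\,\E e^{t\epsilon})$. Take $\dot G=\delta a(X)e^{t\epsilon}$ and $\dot G_1=\delta e^{t\epsilon}$. The $m$th derivative at $t=0$ is then $\delta\{a(X)-\bar a\}A_m(\epsilon)/\bar\pi$, which has mean zero. Expand $\Psi_m$ around $(R_a^*,R_1^*)$ and average over $v$. \fin

\medskip
Let $\sigma_{q,N}^2$ be defined like $\sigma_q^2$, with $\phi_{b,q}$ replaced by the residual of $\phi_b$ after projection onto the entries of $\delta z$. It is nondecreasing in $q$. By Proposition 3.1b), it decreases to $\sigma_q^2$ as $N\to\infty$.

\noi\textbf{Lemma A.4.} \textsl{If \eqref{small} holds in both populations, then $\wh\sigma_q=\sigma_{q,N}(P_n)+o_P(1)$, and $\sqrt n(\wh\theta_q-\theta)/\wh\sigma_q$ converges in distribution to $Z$.}

\noi\textsc{Proof.} We use the following consequence of Lemma 19.36 in van der Vaart (1998). For uniformly bounded classes whose $L^2$ bracketing numbers obey a common polynomial bound, the expected supremum of the empirical process is bounded. It tends to zero if the $L^2$ radius of the class does. A uniformly bounded family that is monotone in a real index has bracketing numbers $O(\eta^{-2})$ at radius $\eta$. Finite signed sums of such families therefore qualify.

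Let $m_y$ and $\Gamma_y$ be the population versions of $\wh m_y$ and $\wh\Gamma_y$. Since $f$ is bounded and $\|\wh\mu-\mu\|_2=o_P(1)$, we have $\|\wh F_\epsilon-F_\epsilon\|_\infty=o_P(1)$. Hence $\sup_y|\wh m_y-m_y|$ tends to zero in $L^2$, in probability. By C2,
$$\sup_y|P\wh\Gamma_y-F(y)|=\sup_y|P\{(1-\pi/\wh\pi)(\wh m_y-m_y)\}|=o_P(n^{-1/2}).$$
Given the other folds, $\wh\Gamma_y-\Gamma_y$ is a signed sum of six bounded monotone families and has radius $o_P(1)$. Thus $\wh F_{\aipw}(y)=\Pn\Gamma_y+o_P(n^{-1/2})$ uniformly in $y$.

The matrix $\E(zz^\top\mid\delta=1)$ is the Kronecker product of the covariance matrix of the monomials and the Gram matrix of the $A_m$. Its eigenvalues are bounded away from zero. For the first factor this follows from C1. For the second, the densities satisfying C4 form a compact set in $L^1$ on which all moments are continuous.

Since $\wh\mu-\mu$ is bounded and tends to zero in $L^2$, we have $\Pn(\delta|\wh z-z|^2)=o_P(1)$. It follows that $\wh\gamma$ has total variation $O_P(1)$ and is uniformly consistent for
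$$\gamma(y)=\E(zz^\top\mid\delta=1)^{-1}\E\{\delta z\,\ind(Y\le y)/\pi(X)\}.$$
Lemma A.3 now gives, uniformly in $y$,
$$\wh F(y)-F(y)=\Pn\phi_y^N+o_P(n^{-1/2}),\qquad\phi^N_y=\Gamma_y-F(y)-\gamma(y)^\top\delta z/\bar\pi .$$
Here $\phi_y^N$ is the residual of $\Gamma_y-F(y)$ after projection onto the entries of $\delta z$.

Both $P(\Gamma_y-\Gamma_{y'})^2$ and $|\gamma(y)-\gamma(y')|^2$ are at most $C|F(y)-F(y')|$, and $\phi^N_{\pm\infty}=0$. The bracketing bound therefore yields the hypotheses of Lemma A.1. Hence $\wh\theta_q-\theta=\sum_i\Pn\int\phi^N_{i,y}\,d\Lambda_i(y)+o_P(n^{-1/2})$. The summands have bounded fourth moments, the folds contain $n_i\{1-o(1)\}$ observations, and $\sigma^2_{q,N}\ge\sigma_0^2\ge1/M$. By Lyapunov's theorem, $\sqrt n(\wh\theta_q-\theta)/\sigma_{q,N}$ converges in distribution to $Z$.

The same bounds give $\Pn\sup_y|\wh\phi_y-\phi_y^N|^2=o_P(1)$. By bracketing, $\Pn(\wh\phi_y\wh\phi_{y'})$ is then uniformly consistent for $P(\phi_y^N\phi_{y'}^N)$. The latter function is bounded and equicontinuous, and it is uniformly small when $|y|$ or $|y'|$ is large. The measures $\wh\Lambda_i$ have total variation $O_P(1)$. For the AUC their distribution functions are uniformly consistent, and for $\ROC(p)$ their locations and weights are consistent. Integrating in $y$ and $y'$ gives $\wh\sigma^2_q=\sigma^2_{q,N}+o_P(1)$. \fin

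\noi\textbf{Lemma A.5.} \textsl{Suppose that $\kappa<k$.}
\begin{itemize}
\item[a)] \textsl{There is a sequence $\eta_n\to0$, not depending on $P_n$, with the following property. If for every $n$ some population has $\sqrt n\|\Delta\|_{\kappa+1}^{\kappa+1}>\eta_n$, then $P_n(\wh q=\kappa)\to0$.}
\item[b)] \textsl{If the regression functions are bounded in $C^{s'}$, where $2s'+(\kappa-1)s>d/2$, then $P_n(\wh q=\kappa)\to1$.}
\end{itemize}

\noindent\textsc{Proof.} Put $D_l=\mu-\wt\mu_l$ and $\bar D=\E D_1$. Given the two fits, $U_h$ is a two-sample $U$-statistic with mean $\langle\Pi_h(wD_1),\Pi_h(wD_2)\rangle$. Its conditional variance is at most $C(1/n'+h^{-d}/n'^2)$, since the $D_l$ are bounded and $\iint K_h^2=\dim\cV_h$.

For $h\le h_0$, the conditional mean is a sum over the cubes of side $h_0$. Each term is bounded by $Ch_0^d$, and changing one observation affects at most two terms. By the Efron--Stein inequality, the conditional mean has variance at most $Cn'h_0^{2d}$. As $h^{-d}\ge cn/\log^4n$, we obtain
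$$\E U_h=\|\Pi_h(w\bar D)\|_2^2,\qquad\Var U_h\le Cn^{-2}h^{-d}\log^{11}n .$$
There are $O(\log n)$ scales. By Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{conc}
|U_h-\E U_h|\le t_h\quad\mbox{for all dyadic }h\in[n^{-2/d},h_0].
\end{equation}

For b), we may assume $s'\le d/2$. By Lemma A.2 and \eqref{approx}, $\E U_h\le C\|\bar D\|_\infty^2\le Ch_0^{2s'}=o(u_n)$. So \eqref{conc} implies $\wh q=\kappa$ for large $n$.

For a), note that \eqref{conc} and $\wh q=\kappa$ together imply the deterministic inequalities $\E U_h\le3t_h+u_n$. We show that these force $\sqrt n\|\Delta\|_m^m\le\eta_n$ for $m=\kappa+1$ and a suitable $\eta_n\to0$. Here $m\ge3$, because $\kappa<k$ implies $s<d/4$.

Write $\Delta=\sum_{h<h_0}\Delta_h$, where $\Delta_h=(\Pi_h^w-\Pi_{2h}^w)\mu$. By \eqref{approx}, $\|\Delta_h\|_\infty\le Ch^s$. Since $\mu-\bar D\in\cV_{h_0}$, we may replace $\mu$ by $\bar D$ in the definition of $\Delta_h$. Therefore
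$$\|\Delta_h\|_{L^2(w)}\le\|\Pi_h^w\bar D\|_{L^2(w)}=\sup_{0\ne\zeta\in\cV_h}\frac{\langle w\bar D,\zeta\rangle}{\|\zeta\|_{L^2(w)}}\le M\|\Pi_h(w\bar D)\|_2 .$$
Thus $\|\Delta_h\|_2^2\le C(t_h+u_n)$. This also holds for $h<n^{-2/d}$, where $t_h\ge1$. Combining it with the supremum bound,
\begin{equation}\label{interp}
\|\Delta_h\|_m^m\le C\min\{h^{sm},\,h^{s(m-2)}t_h\}+Ch^{s(m-2)}u_n .
\end{equation}

Let $h_*=n^{-2/(4s+d)}$. Since $4s\kappa>d$, the number $h_*^{sm}$ is smaller than $n^{-1/2}$ by a power of $n$. For $h\le h_*$, use the first entry of the minimum, which decreases geometrically along the scales. For $h_*\le h\le h_0$, the second entry is monotone in $h$. Its values at the endpoints are at most $h_*^{sm}\log^7n$ and $h_0^{s(m-2)}n^{-1/2}\log^7n$, and both are smaller than $n^{-1/2}$ by a power of $n$. The last term of \eqref{interp} decreases geometrically from $Cn^{-1/2}/\log n$. Summing the $m$th roots over $h$ gives $\sqrt n\|\Delta\|_m^m\le C/\log n$. Take this bound as $\eta_n$. \fin

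\noi\textsc{Proof of Theorem 3.1.} First fix $N$. Condition \eqref{small} always holds for $q=k$, because $\|\Delta\|_\infty\le Ch_0^s$ and $s(k+1)>d/2$.

If $\kappa<k$, every subsequence of $P_n$ has a further subsequence of one of two kinds. In the first kind, the hypothesis of Lemma A.5a) holds, so $\wh q=k$ with probability tending to one. In the second, \eqref{small} holds for $q=\kappa$ in both populations. Lemma A.4 then applies to both orders, and $\wh q$ is independent of the folds. In all cases we conclude that, uniformly over $\cP_s$,
$$\sup_x\big|P\{\sqrt n(\wh\theta-\theta)/\wh\sigma\le x\}-\Pr(Z\le x)\big|+\E_P\min\{1,|\wh\sigma-\sigma_{\wh q,N}(P)|\}\to0 .$$
This holds for every fixed $N$, so it also holds along some sequence $N_n\to\infty$. That proves a).

For fixed $N$ and large $n$, we have $\sigma_{\wh q,N_n}(P_n)\le\sigma_{\wh q,N}(P_n)\le\sigma_{k,N}(P_n)$. If $P_n\to P_0$, the law of $(X,\delta,\epsilon)$ converges in total variation with bounded exponential moments. The functions $\mu_i$ and $\pi_i$ converge uniformly, and so do the uniformly Lipschitz densities $F_i'$. Hence the finitely many integrals that define $\sigma_{q,N}$ converge, and $\sigma_{q,N}(P_n)\to\sigma_{q,N}(P_0)$. Letting $N\to\infty$ proves b). Part c) follows in the same way from Lemma A.5b), since $\wh q$ does not depend on $N$. \fin

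\medskip
Both parts of Theorem 3.2 use one family of priors. Let $1\le q\le k$ and let the errors of $P_0$ be regular of order $q$. In each population choose
\begin{equation}\label{score}
\dot\ell=a_0(X)+\delta S(X,\epsilon),\qquad S(x,e)=\beta(e)+\sum_{m=1}^qa_m(x)\psi_m(e).
\end{equation}
Here $a_0$ is bounded with mean zero, and $a_1,\dots,a_q$ are continuous. The function $\beta$ is smooth with compact support, and $\E\beta(\epsilon)=\E\{\epsilon\beta(\epsilon)\}=0$. With expectations under $P_0$, put
$$J=\sum_i\tau_i\E\dot\ell_i^2,\qquad\dot\theta=\sum_i\E(\phi_{b_i}\dot\ell_i).$$

For a small $\iota>0$, let
\begin{equation}\label{rh}
r=n^{-1/(2q)+\iota},\qquad h=(n^\iota r)^{1/s}.
\end{equation}
Then $\sqrt n\,r^q\to\infty$. Since $q<d/(2s)$, we can take $\iota$ so small that $nh^d$ tends to zero like a power of $n$.

Take a smooth function $\Upsilon:\R\to[0,1]$ with $\sum_{j\in\mathbb Z}\Upsilon^2(x-j)=1$. Choose it equal to one on $[1/\log n,1-1/\log n]$ and to zero outside $[-1/\log n,1+1/\log n]$, with $m$th derivative $O(\log^mn)$. The sine and cosine of a smooth ramp give such a function. For $\bj\in\mathbb Z^d$, put $\Upsilon_\bj(x)=\prod_{l\le d}\Upsilon(x_l/h-j_l)$. Keep the windows whose support meets $[0,1]^d$, and choose a point $x_\bj$ in each intersection.

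Let $\chi$ be a smooth density with compact support, and write $\chi_r=\chi(\cdot/r)/r$ and $\varphi_r=\varphi(\cdot/r)/r$. For $t\in\R$ put $\vartheta=t/\sqrt n$, and let the $\lambda_\bj$ be independent with densities
$$\varphi_{\bj,t}=\varphi_r+\vartheta\sum_{m=1}^qa_m(x_\bj)(-1)^m\chi_r^{(m)} .$$
Since $|\chi_r^{(m)}|\le Cr^{-m}\varphi_r$, we have $\varphi_r/2\le\varphi_{\bj,t}\le2\varphi_r$ for large $n$. Independently in the two populations, define a random law $P_{t,\lambda}$ by
$$\mu=\mu_0+\sum_\bj\lambda_\bj\Upsilon_\bj,\qquad g=g_0(1+\vartheta a_0),\qquad f=f_0(1+\vartheta\beta),\qquad\pi=\pi_0 .$$
Let $Q_{n,t}$ be the law of the data after averaging over $\lambda$. Define $P_n^*$ as in Theorem 3.2b), with $r_n=r$.

\noi\textbf{Lemma A.6.} \textsl{For every fixed $t$ and $\eta>0$:}
\begin{itemize}
\item[a)] \textsl{$P_{t,\lambda}\in\cU_\eta(P_0)$ with probability tending to one.}
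\item[b)] \textsl{Under $Q_{n,0}$, $\log(dQ_{n,t}/dQ_{n,0})=tZ_n-t^2J/2+o_P(1)$, where $Z_n$ does not depend on $t$ and converges in distribution to $N(0,J)$.}
\item[c)] \textsl{$\sqrt n\{\theta(P_{t,\lambda})-\theta(P_n^*)\}\to t\dot\theta$ in probability.}
\item[d)] \textsl{If the errors are also regular of order 2 and $n^2h^dr^4\to0$, then the total variation distance between $Q_{n,0}$ and the law of the data under $P_n^*$ tends to zero.}
\end{itemize}

\noindent\textsc{Proof.} a) With probability tending to one, $\max_\bj|\lambda_\bj|\le r\log n$. At most $2^d$ windows overlap at any point, so $\|\mu-\mu_0\|_{C^s}\le Cr\log n\,(h^{-1}\log n)^s\to0$. The errors remain centred, and the other conditions persist because $P_0$ is interior.

b) Work in one population. Link two complete cases if some window is nonzero at both, and call the connected components \textsl{clusters}. Given the design, different clusters are independent. Linked points are within $2h$ of each other in the maximum norm. So the probability that some cluster has more than $m_0$ points is at most $Cn(nh^d)^{m_0}$, which tends to zero for a large fixed $m_0$. We restrict attention to designs without such clusters.

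Call a cluster \textsl{simple} if it is a single point at which some window equals one. The expected number of complete cases outside simple clusters is at most $Cn(nh^d+1/\log n)=o(n)$.

For a given cluster, let $\mathbf y_\bj$ be the vector of values of $\Upsilon_\bj$ at its points. Let $\Phi_t$ be the product of copies of $f_0(1+\vartheta\beta)$, one for each point. The vector $\mathbf e$ of values $Y-\mu_0(X)$ has conditional density
$$p_t(\mathbf e)=\int\Phi_t\Big(\mathbf e-\sum_\bj\lambda_\bj\mathbf y_\bj\Big)\prod_\bj\varphi_{\bj,t}(\lambda_\bj)\,d\lambda,$$
where only a bounded number of indices $\bj$ is involved. Put $G(\mathbf e)=\prod_l\{1+\sum_{m\le q}|\psi_m(e_l)|\}$, which has bounded norm in $L^2(\Phi_0)$. By Leibniz's rule,
$$|\Phi_t-\Phi_0|\le C|\vartheta|\Phi_0,\qquad|(\mathbf y_\bj\cdot\nabla)^m\Phi_t|\le CG\Phi_0\quad(m\le q).$$

Replace the factors $\varphi_{\bj,t}$ by $\varphi_r$ one at a time. In each difference, integrate by parts in the corresponding $\lambda_\bj$. This turns $(-1)^m\chi_r^{(m)}\Phi_t$ into $\chi_r\,(-\mathbf y_\bj\cdot\nabla)^m\Phi_t$, so no negative power of $r$ remains. Since $\chi_r\le C\varphi_r$ and $\varphi_{\bj,t}\le2\varphi_r$,
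$$|p_t(\mathbf e)-p_0(\mathbf e)|\le C|\vartheta|\int(G\Phi_0)\Big(\mathbf e-\sum_\bj\lambda_\bj\mathbf y_\bj\Big)\prod_\bj\varphi_r(\lambda_\bj)\,d\lambda .$$
Thus $\xi=p_t/p_0-1$ has mean zero under $p_0$. It is bounded by $C|\vartheta|$ times the conditional mean, given $\mathbf e$, of $G$ evaluated at the errors. By Jensen's inequality,
\begin{equation}\label{cluster}
\E(\xi^2\mid\mathrm{design})\le C/n\quad\mbox{for every cluster.}
\end{equation}

For a simple cluster, write $\lambda_\bj=rZ$. The same integration by parts gives, up to an error of order $1/n$ in $L^2$,
$$\xi=\vartheta\,\E\Big\{\beta(\epsilon)+\frac{\chi(Z)}{\varphi(Z)}\sum_ma_m(x_\bj)\psi_m(\epsilon)\ \Big|\ \epsilon+rZ\Big\}.$$
We claim that $\E\{\zeta(\epsilon)\omega(Z)\mid\epsilon+rZ\}\to\zeta(\epsilon)$ in $L^2$ whenever $\zeta\in L^2(f_0)$ and $\omega$ is bounded with $\E\omega(Z)=1$. By approximation, assume that $\zeta$ is bounded and Lipschitz. Then $\zeta(\epsilon)$ may be replaced by $\zeta(\epsilon+rZ)$ and taken outside the conditional mean. The claim follows from
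$$\E\big|\E\{\omega(Z)-1\mid\epsilon+rZ\}\big|\le C\,\E\|f_0(\cdot-rZ)-f_0\|_1\to0 .$$
As the $a_m$ are uniformly continuous, we obtain
\begin{equation}\label{simple}
\E[\{\xi-\vartheta S(X,\epsilon)\}^2\mid\mathrm{design}]=o(1/n)\quad\mbox{uniformly over simple clusters.}
\end{equation}

Given the design, the variables $\xi$ and $S(X_l,\epsilon_l)$ are centred, and they are independent across clusters. By \eqref{cluster} and \eqref{simple}, summing over clusters,
$$\sum\xi=\vartheta\sum_l\delta_lS(X_l,\epsilon_l)+o_P(1),\qquad\sum\xi^2=t^2\tau_i\E(\delta S^2)+o_P(1),\qquad\max|\xi|=o_P(1).$$
The likelihood ratio is $\prod_l\{1+\vartheta a_0(X_l)\}\prod(1+\xi)$. Expanding its logarithm and adding the two populations proves b), with $Z_n$ equal to $n^{-1/2}$ times the sum of $\dot\ell$ over all observations. This $Z_n$ involves the unobserved errors, but it may be replaced by the statistic $\log(dQ_{n,1}/dQ_{n,0})+J/2$.

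c) Let $F_{t,\lambda}$ be the marker distribution function under $P_{t,\lambda}$, and let $\bar F_t$ be its mean over $\lambda$. Because $\sum_\bj\Upsilon_\bj^2=1$, the function $\bar F_0$ is exactly the marker distribution function under $P_n^*$. Apply \eqref{cluster} and \eqref{simple} to a single observation. By the Cauchy--Schwarz inequality, uniformly in $y$,
$$\sqrt n\{\bar F_t(y)-\bar F_0(y)\}\to t\,\E[\ind(Y\le y)\{a_0(X)+S(X,\epsilon)\}]=t\,\E\{\phi_{\ind(\cdot\le y)}\dot\ell\}.$$
The limit is continuous and vanishes at $\pm\infty$.

The difference $V=F_{t,\lambda}-\bar F_t$ is the integral over $x$, with weight $g(x)$, of the random functions $F_\epsilon\{\cdot-\mu(x)\}$ centred at their means. These centred functions and their derivatives have bounded second moments in $L^2(\R)$. They are independent at points $x$ more than $2h$ apart. So $\E\|V\|_2^2+\E\|V'\|_2^2\le Ch^d$. Since $\|V\|_\infty^2\le\|V\|_2\|V'\|_2$, we get $\E\|V\|_\infty^2=o(1/n)$. Lemma A.1, applied along $P_n^*$, gives c).

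d) The design has the same law in both cases. Under $Q_{n,0}$, a cluster has density $\Phi_0*N(0,r^2\Omega)$, where $\Omega=\sum_\bj\mathbf y_\bj\mathbf y_\bj^\top$ has unit diagonal. Under $P_n^*$ the same formula holds with the identity matrix. In particular, clusters of one point have the same law.

For any correlation matrix $\Omega$, let $\wt p_u=\Phi_0*N(0,u\Omega)$. Then
$$\partial_u\wt p_u=(G_\Omega\Phi_0)*N(0,u\Omega),\qquad G_\Omega\Phi_0=\tfrac12\sum_{l,l'}\Omega_{ll'}\partial_l\partial_{l'}\Phi_0 .$$
Regularity of order 2 bounds $G_\Omega$ in $L^2(\Phi_0)$. By the Cauchy--Schwarz inequality, $\int(\partial_u\wt p_u)^2/\wt p_u\le C$. Integrating over $0\le u\le r^2$ shows that the Hellinger distance between $\wt p_{r^2}$ and $\Phi_0$ is at most $Cr^2$.

The squared Hellinger distance between the two laws of a cluster is therefore at most $Cr^4$. It is subadditive over independent clusters. The expected number of clusters with at least two points is at most $Cn^2h^d$, and d) follows. \fin

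\noi\textsc{Proof of Theorem 3.2.} Put $\theta_n(t)=\theta(P_n^*)+t\dot\theta/\sqrt n$. We use the asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that the expansion in Lemma A.6b) holds with $J>0$. Let $L\ge0$ be even, lower semicontinuous and nondecreasing on $[0,\infty)$. Then every sequence of estimators satisfies
\begin{equation}\label{lam}
\sup_{\mathcal T\subset\R\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}\ \E_{Q_{n,t}}L\big[\sqrt n\{\wt\theta_n-\theta_n(t)\}\big]\ge\E L(\dot\theta Z/\sqrt J).
\end{equation}

We may assume $\sigma_q>0$, by C5. We first check that $\dot\theta^2/J$ can be made arbitrarily close to $\sigma_q^2(P_0)$. By \eqref{eif}, $\phi_{b_i,q}/\tau_i$ has the form \eqref{score}, with bounded $a_m$ and centred $\beta\in L^2(f_0)$. Since $\E\{\epsilon\psi_1(\epsilon)\}=1$, we can move a multiple of $\psi_1$ from $\beta$ to the term with $a_1$, so that $\E\{\epsilon\beta(\epsilon)\}=0$. A dense subspace remains dense after intersection with a closed subspace of finite codimension. Hence admissible scores $\dot\ell_i$ approximate $\phi_{b_i,q}/\tau_i$ in $L^2$. By Proposition 3.1b), $\E(\phi_b\phi_{b,q})=\E\phi_{b,q}^2$. So both $\dot\theta$ and $J$ approach $\sigma_q^2(P_0)$.

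a) By parts a) and c) of Lemma A.6, and because $L$ is bounded and Lipschitz, each risk on the left of \eqref{lam} is at most the maximal risk over $\cU_\eta(P_0)$ plus $o(1)$. Let $\dot\theta^2/J\to\sigma_q^2(P_0)$.

b) Take $q=\kappa$ in \eqref{rh}. Then
$$n^2h^dr^4=n^{\{2(\kappa-1)-d/(2s)\}/\kappa+O(\iota)} .$$
This tends to zero for small $\iota$, because $\kappa-1<d/(4s)$. Fix such an $\iota$ and let $r_n=r$, which does not depend on the scores.

Consider the event that $I_n$ has length at most $2z_\alpha\varsigma/\sqrt n$. By Lemma A.6d), its probability tends to one under $Q_{n,0}$. By Lemma A.6b) and Le Cam's first lemma, $Q_{n,t}$ is contiguous to $Q_{n,0}$. So the same holds under every $Q_{n,t}$.

By Lemma A.6a) and the coverage assumption, $I_n$ contains $\theta(P_{t,\lambda})$ with probability at least $1-\alpha-o(1)$. Let $\wt\theta_n$ be the midpoint of $I_n$, or zero if $I_n$ is empty or unbounded. By Lemma A.6c), for every $\varsigma'>\varsigma$ and every $t$,
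$$\limsup_nQ_{n,t}\{\sqrt n\,|\wt\theta_n-\theta_n(t)|>z_\alpha\varsigma'\}\le\alpha .$$
Apply \eqref{lam} with $L(x)=\ind(|x|>z_\alpha\varsigma')$. It gives $|\dot\theta|/\sqrt J\le\varsigma'$. Letting $\varsigma'\downarrow\varsigma$ and $\dot\theta^2/J\to\sigma_\kappa^2(P_0)$ yields $\varsigma\ge\sigma_\kappa(P_0)$. \fin

\small
\section*{References}
\begin{description}
\item Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \textsl{Econometrica}, \textbf{86}, 655-683.
\item Aronow, P. M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.
\item Bianco, A. M., Boente, G., Gonz\'alez-Manteiga, W. and P\'erez-Gonz\'alez, A. (2022). Estimators for covariate-adjusted ROC curves with missing biomarkers values. arXiv:2201.06483.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \textsl{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.
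\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Long, Q., Zhang, X. and Johnson, B. A. (2011). Robust estimation of area under ROC curve using auxiliary variables in the presence of missing biomarker values. \textsl{Biometrics}, \textbf{67}, 559-567.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. arXiv:1711.00342.
\item M\"uller, U. U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \textsl{Annals of Statistics}, \textbf{37}, 2245-2277.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \textsl{Annals of Statistics}, \textbf{18}, 925-938.
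\item Robins, J. M., Li, L., Tchetgen, E. and van der Vaart, A. W. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \textsl{Statistics in Medicine}, \textbf{16}, 285-319.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \textsl{Journal of the American Statistical Association}, \textbf{89}, 846-866.
\item Robins, J. M. and van der Vaart, A. W. (2006). Adaptive nonparametric confidence sets. \textsl{Annals of Statistics}, \textbf{34}, 229-253.
\item Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. \textsl{Bernoulli}, \textbf{19}, 2250-2276.
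\item Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \textsl{Annals of Statistics}, \textbf{48}, 3589-3618.
\item Sued, M. and Yohai, V. J. (2013). Robust location estimation with missing data. \textsl{Canadian Journal of Statistics}, \textbf{41}, 111-132.
\item van der Vaart, A. W. (1998). \textsl{Asymptotic Statistics}. Cambridge University Press, Cambridge.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \textsl{Weak Convergence and Empirical Processes}. Springer, New York.
\item Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \textsl{Annals of Statistics}, \textbf{36}, 646-664.
\item Young, E. and Shah, R. D. (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.
\end{description}
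\end{document}
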